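# Sharp Worst-Case Bounds for Successive Constant Rebalanced Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The successive constant rebalanced portfolio (SCRP) invests in each period according to the constant rebalanced portfolio that has done best so far. Gaivoronski and Stella [4] proved that its regret after $n$ periods is $O(\log n)$ if the average logarithmic wealth is uniformly strongly concave and the gradients are bounded.

We determine how large this regret can be. Consider $m$ stocks with positive price relatives, and let $R$ bound the ratio of the largest price relative in a period to the smallest. For fixed $m$, all $R\ge2$ and all $n\ge n_0(m)$, the worst-case regret has order $\log R+(\log\min\{n,R\})^{m-1}\log n$. As $R\to\infty$, the coefficient of $\log R$ is exactly $2^m-2$. Hence SCRP is universal whenever the ratio in period $n$ is $e^{o(n)}$, and this growth restriction cannot be relaxed.

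For a single infinite market with ratio at most $R$, the worst coefficient of $\log n$ is asymptotic to $mR^2/2$ as $m/\log(2R)\to\infty$. In the same limit it is twice as large if the market may depend on the horizon. For a bounded ratio and convergent portfolios, it is at most $(m-1)/2$.

KEYWORDS: constant rebalanced portfolios, universal portfolios, follow the leader, worst-case regret

## 1 Introduction

A portfolio selection rule is called universal if, using only past prices, it attains the exponential growth rate of the best constant rebalanced portfolio chosen in hindsight. The first such rule, due to Cover [2], averages over all portfolios. A simpler rule recomputes the best constant rebalanced portfolio after each period and uses it in the next. It has no parameters, and is known in online learning as *follow the leader*. This paper asks when this rule is universal and how much wealth it can lose.

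We first fix the notation. There are $m\ge2$ stocks. A *market* is a sequence of vectors of price relatives $z^t\in(0,\infty)^m$, about which no statistical assumption is made. The *range* of a vector $z$ is $\max_i z_i/\min_i z_i$. The set of portfolios and the logarithmic wealth of a constant rebalanced portfolio are

$$X=\Big\{x\in\mathbb R^m: x_i\ge0,\ \sum_i x_i=1\Big\},\qquad \Phi_t(x)=\sum_{s=1}^t\log\langle z^s,x\rangle .$$

**Definition 1 (SCRP and its regret).** The portfolio $x^1$ is uniform, and for $t\ge2$ the portfolio $x^t$ is any maximizer of $\Phi_{t-1}$ on $X$. We put

$$S_n=\prod_{t=1}^n\langle z^t,x^t\rangle,\qquad S_n^*=\max_{x\in X}e^{\Phi_n(x)},\qquad D_n=\log\frac{S_n^*}{S_n}.$$

The main theorem of Gaivoronski and Stella [4, Theorem 1] has two conditions. The functions $\Phi_n/n$ must be strongly concave with a common constant $\delta$, and the gradients of $\log\langle z^t,x\rangle$ on $X$ must be bounded by $K$. The conclusions are that $D_n/n\to0$ and

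$$S_n\ge C(n-1)^{-2K^2/\delta}S_n^*. \tag{1}$$

The second condition amounts to a bounded range: it forces ranges at most $K$, and ranges at most $R$ allow $K=\sqrt m\,R$.

The best later result for SCRP that we know follows from the analysis of follow the leader by Hazan, Agarwal and Kale [5]. It needs no strong concavity and gives $D_n=O(mR^2\log(mn))$ for ranges at most $R$. For fixed $m$, this yields universality as long as $R=o(\sqrt{n/\log n})$.

**Definition 2 (Worst-case regret and exponents).** Let $R>1$. The supremum of $D_n$ over markets with ranges at most $R$ is denoted by $\mathcal D(n,m,R)$. With the supremum taken over infinite markets of the same kind, put

$$\alpha(m,R)=\sup\ \limsup_{n\to\infty}\frac{D_n}{\log n},\qquad \beta(m,R)=\limsup_{n\to\infty}\frac{\mathcal D(n,m,R)}{\log n}.$$

Thus $\alpha$ is the infimum of the exponents that can replace $2K^2/\delta$ in (1) on all these markets. The number $\beta\ge\alpha$ plays the same role when $C$ must not depend on the market.

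Our results hold however ties in Definition 1 are broken.

1. For $R\ge2$ and $n\ge n_0(m)$, up to factors depending only on $m$,
$$\mathcal D(n,m,R)\asymp\log R+(\log\min\{n,R\})^{m-1}\log n. \tag{2}$$
For a fixed number of stocks, this replaces the factor $R^2$ by a power of $\log R$. For these $n$ we also have $\mathcal D(n,m,R)/\log R\to2^m-2$ as $R\to\infty$.
2. The conclusion $D_n/n\to0$ needs only that the range of $z^n$ be $e^{o(n)}$. No weaker growth restriction suffices.
3. As $m/\log(2R)\to\infty$, we have $\alpha\sim mR^2/2$ and $\beta\sim mR^2$. For fixed $m$ and $R\downarrow1$, we have $\alpha\to(m-1)/2$ and $\beta\to m-1$.
4. If the ranges are bounded and $x^t$ converges, the exponent is at most $(m-1)/2$. This is the exponent guaranteed by the Dirichlet-weighted portfolio of Cover and Ordentlich [3].

Section 2 proves the upper estimates, and Section 3 constructs markets that attain them. Section 4 treats arbitrary pairs $(m,R)$ and lists open questions.

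Several other papers are related to ours. Merhav and Feder [8] studied follow the leader on individual sequences, and Morvai [9] studied a modification of SCRP on i.i.d. markets. For SCRP with an added logarithmic barrier, the bound $O(\min\{mR^2\log n,\ m\log^m n\})$ is known; see [1, 11] and the account in [12]. Our grouping of periods by a multiplicative grid follows the idea behind the second of these bounds. We also use the determinant argument of [5] and a standard estimate for self-concordant functions [10].

Zimmert, Agarwal and Kale [12] proved a lower bound $\Omega(2^m\log n\log\log n)$ for the barrier version. From them we take two ideas: moving the portfolio by returns of small curvature, and using returns indexed by subsets of the stocks.

More elaborate rules [2, 6, 7] have regret $O(m\log(mn))$ on every market. Our results concern SCRP itself and show that it has no such guarantee.

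## 2 Successive constant rebalanced portfolios on arbitrary markets

Multiplying $z^t$ by a positive number changes neither SCRP nor $D_n$. In this section we therefore assume $\max_i z_i^t=1$. Let $T=\{h:\sum_i h_i=0\}$, and let $v_t$ be the orthogonal projection of $z^t$ on $T$. Then $\|v_t\|^2\le m/4$.

Put $r_t=\Phi_t(x^{t+1})-\Phi_t(x^t)$. Telescoping and the optimality of $x^t$ and $x^{t+1}$ give

$$D_n=\sum_{t=1}^n r_t,\qquad 0\le r_t\le\log\frac{\langle z^t,x^{t+1}\rangle}{\langle z^t,x^t\rangle}. \tag{3}$$

In particular, $D_n$ is nondecreasing, and $r_t\le\log R$ if $z^t$ has range at most $R$.

Write $u(z,x,h)=\langle z,h\rangle/\langle z,x\rangle$ and $\omega(u)=u-\log(1+u)$. For $x,x+h\in X$,

$$\Phi_t(x+h)-\Phi_t(x)=\sum_{s\le t}\big(u_s-\omega(u_s)\big),\qquad u_s=u(z^s,x,h). \tag{4}$$

The identity $\omega(u)=u^2\int_0^1\tau(1+\tau u)^{-1}d\tau$ shows that, for $\xi>0$,

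$$\omega(u)\ge\frac{\omega(\xi)}{\xi^2}u^2\quad(-1<u\le\xi),\qquad \omega(u)\le\frac{u^2}{2(1-\ell)}\quad(|u|\le\ell<1). \tag{5}$$

We need three auxiliary results. The first concerns a single period.

**Lemma 1.** *Put $u_s=u(z^s,x^t,x^{t+1}-x^t)$. Assume that $u_t^2\le q\,(2\epsilon+\sum_{s<t}u_s^2)$ for some $q,\epsilon\ge0$. Then:*

1. *$r_t\le\epsilon+\log(1+q)$.*
2. *If $r_t\le\theta^2/2$ with $0<\theta<1$, then $r_t\le\epsilon+\dfrac{\log(1+q)}{2(1-\theta)}$.*

**Proof.** Define $\ell,\xi\ge0$ by $\ell^2=q/(1+q)$ and $\xi^2=2\epsilon+\sum_{s\le t}u_s^2$. The assumption gives $|u_t|\le\ell\xi$. By (5) and $\omega(\xi)\le\xi^2/2$,

$$\epsilon+\sum_{s\le t}\omega(u_s)\ge\omega(\xi).$$

The optimality of $x^t$ gives $\sum_{s<t}u_s\le0$. Hence (4) yields

$$r_t\le\epsilon+\ell\xi-\omega(\xi)\le\epsilon+\omega(-\ell),$$

because the middle expression is largest at $\xi=\ell/(1-\ell)$. The first assertion follows from $\omega(-\ell)\le\omega(-\ell)+\omega(\ell)=\log(1+q)$.

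For the second, note that $\ell^2\le\log(1+q)$. If $\ell\ge\theta$, then $r_t\le\ell^2/2$. Otherwise (5) gives $\omega(-\ell)\le\ell^2/(2(1-\theta))$. ◇

**Lemma 2.** *Let $I$ be a finite set of periods, and let $\rho,P\ge1$. Assume that there are numbers $\varphi_s\ge1/P$, $s\in I$, such that*

$$\varphi_s/\rho\le\langle z^s,x^t\rangle\le\varphi_s\qquad\text{for all } s\le t \text{ in } I. \tag{6}$$

*For $\epsilon>0$ put $\Gamma=(m-1)\rho^2\log\big(1+|I|P^2/(2\epsilon)\big)$. Then:*

1. *$\sum_{t\in I}r_t\le\epsilon|I|+\Gamma$.*
2. *If $r_t\le\theta^2/2$ on $I$ with $0<\theta<1$, then $\sum_{t\in I}r_t\le\epsilon|I|+\Gamma/(2(1-\theta))$.*
3. *Let $\Pi$ be the orthogonal projection on a subspace of $T$ containing all $v_t$, $t\in I$. If $\sum_{s<\min I}\langle v_s,h\rangle^2\ge\epsilon\|\Pi h\|^2$ on $T$, then the term $\epsilon|I|$ can be omitted from both estimates.*

**Proof.** Working in $T$, define for $t\in I$

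$$a_t=v_t/\varphi_t,\qquad B_t=\epsilon\,\mathrm{Id}+\sum_{s\in I,\,s<t}a_sa_s^{\top},\qquad b_t=a_t^{\top}B_t^{-1}a_t.$$

We have $\det(B_t+a_ta_t^\top)=(1+b_t)\det B_t$ and $\|a_t\|^2\le mP^2/4$. The inequality of arithmetic and geometric means, applied to the eigenvalues, gives

$$\sum_{t\in I}\log(1+b_t)\le(m-1)\log\Big(1+\frac{|I|P^2}{2\epsilon}\Big).$$

Fix $t\in I$ and put $h=x^{t+1}-x^t$, so that $\|h\|^2\le2$. By (6) and the Cauchy–Schwarz inequality,

$$u_t^2\le\rho^2\langle a_t,h\rangle^2\le\rho^2b_t\Big(\epsilon\|h\|^2+\sum_{s\in I,\,s<t}u_s^2\Big).$$

Lemma 1 applies with $q=\rho^2b_t$. Since $\log(1+\rho^2b_t)\le\rho^2\log(1+b_t)$, assertions 1 and 2 follow.

In case 3 we have $\langle a_s,h\rangle=\langle a_s,\Pi h\rangle$ for $s\in I$, so $\|h\|$ can be replaced by $\|\Pi h\|$ in the last display. Moreover, $\epsilon\|\Pi h\|^2\le\sum_{s<\min I}u_s^2$, because $\langle z^s,x^t\rangle\le1$. Lemma 1 therefore applies with zero in place of $\epsilon$. ◇

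The next lemma supplies sets with property (6). Define

$$Q(m,P)=\min\Big\{P^2,\ 12m\Big[2e\Big(2+\frac{\log P}{m-1}\Big)\Big]^{m-1}\Big\}. \tag{7}$$

**Lemma 3.** *Assume that $\langle z^s,x^t\rangle\ge1/P$ for all $s\le t$ in a finite set of periods. Then this set can be partitioned into classes satisfying the condition of Lemma 2, with constants $\rho$ whose squares sum to at most $Q(m,P)$.*

**Proof.** A single class with $\varphi_s=1$ and $\rho=P$ gives the first expression in (7).

For the second, put $g=(m-1)/2$. Obtain a vector $w^t$ by rounding each $x_i^t+1/(mP)$ up to the nearest number $2e^{-jg}$, $j=0,1,\dots$. Let a class consist of the periods with the same vector $w$, and put $\varphi_s=\langle z^s,w\rangle$. For $s\le t$ in this class,

$$\frac1P\le\langle z^s,x^t\rangle\le\varphi_s\le e^g\Big(\langle z^s,x^t\rangle+\frac1P\Big)\le2e^g\langle z^s,x^t\rangle.$$

Thus we may take $\rho^2=4e^{m-1}$.

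Every coordinate has $j\le\log(2mP)/g$, and a largest coordinate has $j\le\log(2m)/g<3$. Hence there are at most $3m\,(4+2\log P/(m-1))^{m-1}$ classes. ◇

We now turn to the main estimate. SCRP may give some stocks zero weight, so its return in a single period can be as small as $1/R$. The key point is that the number of periods with very small return is bounded in terms of $m$ alone.

**Theorem 1.** *Consider any market with positive price relatives.*

1. *If $z^1,\dots,z^n$ have ranges at most $R$, and $P=\min\{R,4n^2\}$, then*
$$D_n\le(2^m-2)\log R+1+(m-1)\,Q(m,P)\log\Big(1+\frac{n^2P^2}{2}\Big). \tag{8}$$
*The first term can be omitted when $R\le4n^2$.*
2. *If the range of $z^n$ is $e^{o(n)}$, then $\frac1n\log S_n^*-\frac1n\log S_n\to0$.*

**Proof.** The optimality of $x^t$ in the direction of the vertex $e_i$ gives

$$\sum_{s<t}\frac{z_i^s}{\langle z^s,x^t\rangle}\le t-1 .$$

Each $z^s$ has a coordinate equal to $1$. Consequently

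$$\langle z^s,x^t\rangle\ge\max\{1/n,\,1/R\}\ge1/P\qquad(s<t\le n). \tag{9}$$

Call a period $t\le n$ *regular* if also $\langle z^t,x^t\rangle\ge1/P$. Partition the regular periods by Lemma 3, and apply assertion 1 of Lemma 2 with $\epsilon=1/n$ to each class. Their total contribution to (3) is at most the last two terms of (8). If $R\le4n^2$, every period is regular.

Now let $R>4n^2$, and consider the nonempty sets $A_t=\{i:z_i^t\ge1/(2n)\}$. For $s<t$, (9) implies

$$\sum_{i\in A_s}x_i^t\ge\langle z^s,x^t\rangle-\frac1{2n}\ge\frac1{2n}.$$

If $A_t=A_s$ for some $s<t$, it follows that $\langle z^t,x^t\rangle\ge1/(4n^2)$, so $t$ is regular. The period is also regular if $A_t$ contains all stocks.

The irregular periods therefore have distinct nonempty proper sets $A_t$. There are at most $2^m-2$ of them, and each contributes at most $\log R$. This proves (8).

In assertion 2, the largest range $R$ among the first $n$ periods satisfies $\log R=o(n)$. The remaining terms of (8) are $O(\log^m n)$. ◇

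For bounded ranges the coefficient of $\log n$ can be refined.

**Theorem 2.** *Let $m\ge2$ and $R>1$. Then:*

1. *$\alpha(m,R)\le\frac12(m-1)Q(m,R)$ and $\beta(m,R)\le(m-1)Q(m,R)$.*
2. *On every market with ranges at most $R$ on which $x^t$ converges,*
$$\limsup_{n\to\infty}\frac{D_n}{\log n}\le\frac{m-1}{2}.$$

**Proof.** Fix $\theta\in(0,1)$, and let $I$ be any finite set of periods with $r_t>\theta^2/2$. Lemma 2 with $\varphi_s=1$, $\rho=P=R$ and $\epsilon=\theta^2/4$ gives

$$\frac{\theta^2}{4}|I|\le(m-1)R^2\log\Big(1+\frac{2|I|R^2}{\theta^2}\Big).$$

Hence the number of such periods is bounded by a constant $N=N(m,R,\theta)$. They contribute at most $N\log R$.

Partition the other periods up to $n$ by Lemma 3 with $P=R$. Assertion 2 of Lemma 2 with $\epsilon=1/n$ gives

$$D_n\le N\log R+1+\frac{(m-1)Q(m,R)}{2(1-\theta)}\log\Big(1+\frac{n^2R^2}2\Big).$$

Letting $n\to\infty$ and then $\theta\to0$ proves the estimate of $\beta$.

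Now fix an infinite market, and let $\Pi$ be the projection on the span of all its vectors $v_t$. Finitely many of them, say $v_1,\dots,v_{t_0}$, span this space. So there is $\epsilon>0$, independent of $n$, with $\sum_{s\le t_0}\langle v_s,h\rangle^2\ge\epsilon\|\Pi h\|^2$ on $T$. Setting aside the first $t_0$ periods and using assertion 3 of Lemma 2, we obtain

$$D_n\le(N+t_0)\log R+\frac{(m-1)Q(m,R)}{2(1-\theta)}\log\Big(1+\frac{nR^2}{2\epsilon}\Big). \tag{10}$$

This proves the estimate of $\alpha$.

If $x^t\to\bar x$, increase $t_0$ so that $R\|x^t-\bar x\|_1\le\theta$ for $t>t_0$. The later periods then satisfy (6) with $\varphi_s=(1+\theta)\langle z^s,\bar x\rangle$ and $\rho=(1+\theta)/(1-\theta)$. Thus (10) holds with $\rho^2$ in place of $Q(m,R)$. Let $\theta\to0$. ◇

To compare this with (1), note that $K^2\ge m$. Also $\delta\le(R-1)^2/2$, because the negative Hessian of $\Phi_n/n$ on $T$ has trace at most $m(R-1)^2/4$. For $R=1.1$, the exponent in (1) is therefore at least $400m$, whereas Theorem 2 gives $0.605(m-1)$. On particular markets with large range and large $\delta$, (1) can still give the smaller exponent.

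## 3 Worst-case markets for successive constant rebalanced portfolios

We no longer normalize the price relatives. The first lemma lets us prescribe both the current best portfolio and the next vector of price relatives. The auxiliary periods needed for this add little curvature.

**Lemma 4.** *Let $R>1$, $0<\eta\le1$ and $\kappa=R^4(R+1)/(\eta(R-1))$. For $j=1,2,\dots$, let $y^j\in X$, let $\zeta^j$ have range at most $R$, and let $N_j\ge4$ be an integer. There is a market with ranges at most $R$, made of consecutive blocks, in which block $j$ contains $N_j$ marked periods with price relatives $\zeta^j$, and which has the following properties.*

1. *Let $H_j(x,h)$ be the sum of $u(z^s,x,h)^2$ over the first $j$ blocks. For $x\in X$ and $h\in T$,*
$$H_j(x,h)\le\sum_{i\le j}(1+\eta)^{j-i+1}N_i\,u(\zeta^i,x,h)^2 .$$
2. *Block $j$ has at most $4\kappa R^2\sum_{i\le j}(1+\eta)^{j-i}N_i$ periods.*
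3. *Let $h\in T$ and $u=u(\zeta^j,y^j,h)\ne0$. If $\|h\|_\infty\le N_j|u|\min_i y_i^j$, then the sum of $r_t$ over block $j$ is at least*
$$\Big(\frac12-\frac2{\sqrt{N_j}}\Big)\frac{N_ju^2}{H_j(y^j,h)}.$$

**Proof.** For $z$ of range at most $R$ and $x,y\in X$, we have $|u(z,x,h)|\le R\,|u(z,y,h)|$. If $h\in X-X$, we also have $|u(z,x,h)|\le R$.

*Cancelling a derivative.* Let $y\in X$, and let $G$ be a linear form on $T$ with $|G|\le M$ on $X-X$. For a positive integer $d\ge M(R+1)/(R-1)$, put

$$z_i=1-G(e_i-y)/d .$$

This vector is positive and has range at most $R$. It satisfies $\langle z,y\rangle=1$, and $\langle z,h\rangle=-G(h)/d$ on $T$. Appending $d$ periods with this vector thus subtracts $G$ from the derivative of the logarithmic wealth at $y$. It adds at most $R^2G(h)^2/d$ to $\sum_s u(z^s,x,h)^2$.

*Constructing block $j$.* We maintain the property that, at the end of block $j$, the derivative at $y^j$ vanishes on $T$. Let $M_j$ be the maximum of $H_j$ on $X\times(X-X)$, with $H_0=M_0=0$.

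For $j\ge2$, write $y=y^{j-1}$ and $y'=y^j$. We have $u(z,y',h)=u(z,y,h)\big(1+u(z,y',y-y')\big)$. Since the derivative at $y$ vanishes, the derivative at $y'$ is

$$G(h)=\sum_s u(z^s,y,h)\,u(z^s,y',y-y').$$

The Cauchy–Schwarz inequality gives $G(h)^2\le M_{j-1}H_{j-1}(y,h)$. Hence $|G|\le M_{j-1}$ on $X-X$, and $G(h)^2\le R^2M_{j-1}H_{j-1}(x,h)$ for every $x\in X$.

Begin the block by cancelling $G$ with $\lceil\kappa M_{j-1}\rceil$ periods; none are needed if $M_{j-1}=0$. This adds at most $\eta H_{j-1}(x,h)$ to the sum of squares.

Then repeat the following step $N_j$ times. Append a marked period with vector $\zeta^j$, and cancel its derivative at $y^j$ with $\lceil\kappa\rceil$ periods. Each cancellation adds at most $\eta\,u(\zeta^j,x,h)^2$. Altogether,

$$H_j(x,h)\le(1+\eta)\big(H_{j-1}(x,h)+N_j\,u(\zeta^j,x,h)^2\big),$$

which gives assertion 1. In particular, $M_{j-1}\le R^2\sum_{i<j}(1+\eta)^{j-i}N_i$. The block has at most $\kappa M_{j-1}+4\kappa N_j$ periods, which gives assertion 2.

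*Estimating the regret.* Let $t$ be a marked period of block $j$ other than the first. Both $y^j$ and $x^t$ maximize $\Phi_{t-1}$. By strict concavity of the logarithm, they have equal returns in every earlier period. As $\zeta^j$ has already occurred, $\Phi_t(x^t)=\Phi_t(y^j)$.

Put $H=H_j(y^j,h)\ge N_ju^2$, $\tau=u/H$ and $\ell=|u|/\sqrt H\le N_j^{-1/2}$. The assumption on $h$ ensures that $y^j+\tau h\in X$. Also $|\tau u(z^s,y^j,h)|\le\ell$ for $s\le t$. By (4) and (5),

$$r_t\ge\Phi_t(y^j+\tau h)-\Phi_t(y^j)\ge\ell^2-\frac{\ell^2}{2(1-\ell)}\ge\Big(\frac12-\ell\Big)\ell^2 .$$

Summing over these $N_j-1$ periods proves assertion 3. ◇

We apply this construction cyclically. Consider quadruples $(y^p,\zeta^p,h^p,\mu_p)$, $p=1,\dots,L$, where $y^p\in X$ has positive coordinates, $\zeta^p$ has range at most $R$, $h^p\in T$ and $\mu_p>0$. Put $u_{pp'}=u(\zeta^{p'},y^p,h^p)$, assume $u_{pp}\ne0$, and define

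$$W=\sum_p\frac{\mu_pu_{pp}^2}{\sum_{p'}\mu_{p'}u_{pp'}^2}.$$

**Lemma 5.** *For any such list of quadruples the following hold.*

1. *Let $0<\eta\le1$, $\lambda>\gamma=(1+\eta)^L$ and $\sigma=1/\gamma-1/\lambda$. Assume that $\mu_p\ge\nu\ge64$ and $\nu|u_{pp}|\min_i y_i^p\ge\|h^p\|_\infty$ for all $p$. Then there is a market with ranges at most $R$, made of cycles, such that each cycle adds at least $(\frac12-3\nu^{-1/2})\sigma W$ to the regret. The first $c$ cycles take at most $8\kappa R^2L\sigma^{-2}\lambda^c\sum_p\mu_p$ periods.*
2. *$\alpha(m,R)\ge W/2$.*

**Proof.** In cycle $c=1,2,\dots$, use the blocks $(y^p,\zeta^p,\lceil\mu_p\lambda^c\rceil)$, $p=1,\dots,L$, in Lemma 4. If blocks $i\le j$ lie in cycles $c'\le c$, then $(1+\eta)^{j-i+1}\le\gamma^{c-c'+1}$. Furthermore,

$$\sum_{c'\le c}\gamma^{c-c'+1}\lambda^{c'}\le\lambda^c/\sigma. \tag{11}$$

Thus, for each block $j$ of cycle $c$,

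$$H_j(y^p,h^p)\le\Big(1+\frac1\nu\Big)\frac{\lambda^c}{\sigma}\sum_{p'}\mu_{p'}u_{pp'}^2 .$$

By Lemma 4, the cycle contributes at least

$$\Big(\frac12-\frac2{\sqrt\nu}\Big)\frac{\sigma W}{1+1/\nu}\ge\Big(\frac12-\frac3{\sqrt\nu}\Big)\sigma W.$$

Each of its blocks has at most $8\kappa R^2\sigma^{-1}\lambda^c\sum_p\mu_p$ periods. Summing over blocks and cycles, with $1-1/\lambda\ge\sigma$, proves assertion 1.

Multiplying all $\mu_p$ by a common factor leaves $W$ unchanged, so $\nu$ can be taken arbitrarily large. The market just constructed has

$$\liminf_{n\to\infty}\frac{D_n}{\log n}\ge\Big(\frac12-\frac3{\sqrt\nu}\Big)\frac{\sigma W}{\log\lambda}.$$

Let $\nu\to\infty$ and $\eta\to0$, and then let $\lambda\downarrow1$. ◇

The lower bounds on $\alpha$ obtained from this lemma remain valid under the asymptotic independence and boundedness conditions of [4, Theorem 2]. To see this, add $m$ quadruples with the vectors $(1,\dots,1)+(R-1)e_i$ and arbitrarily small relative weights. This lowers $W$ by an arbitrarily small amount. The added vectors span $\mathbb R^m$, and each occurs with positive lower frequency.

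The next lemma shows that a small group of stocks can amplify the regret caused by each remaining stock.

**Lemma 6.** *Let $1\le k<m$ and $R>1$. Consider finitely many portfolios $y^l$ of $k$ stocks and vectors $\zeta^l\in(0,\infty)^k$ of range at most $R$. Put*

$$V=\sum_l\frac{\langle\zeta^l,y^l\rangle^{-2}}{\sum_{l'}\langle\zeta^{l'},y^l\rangle^{-2}} .$$

*Then $\alpha(m,R)\ge(m-k)V/2$ and $\beta(m,R)\ge(m-k)V$.*

**Proof.** By continuity of $V$, we may assume that the $y^l$ have positive coordinates and that the ranges are less than $R$. Let stocks $k+1,\dots,m$ be copies of stock $k$, and split the weight $y_k^l$ equally among stock $k$ and its copies. The extended vectors $\bar y^l,\bar\zeta^l$ have the same scalar products as before.

For $p=(l,i)$ with $k<i\le m$ and for small $\epsilon>0$, put

$$y^p=\bar y^l,\qquad\zeta^p(\epsilon)=\bar\zeta^l+\epsilon e_i,\qquad h^p=e_i-e_k .$$

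For $p'=(l',i')$ we have

$$u(\zeta^{p'}(\epsilon),y^p,h^p)=\begin{cases}\epsilon/(\langle\zeta^{l'},y^l\rangle+\epsilon\bar y_i^l),&i'=i,\\ 0,&i'\ne i.\end{cases} \tag{12}$$

With equal weights $\mu_p$, it follows that $W\to(m-k)V$ as $\epsilon\to0$. Lemma 5 gives the estimate of $\alpha$.

For $\beta$ we keep the number of marked periods in a block fixed and let $\epsilon$ grow. Let $L$ be the number of indices $p$, and fix $\eta,\gamma,\lambda,\sigma$ as in Lemma 5. For a large integer $N$, put $\epsilon_c=\lambda^{c/2}(\log N)/N$. Let $J$ be the largest $c$ with $\epsilon_c\le1/\log N$, so that

$$J=(2+o(1))\frac{\log N}{\log\lambda}.$$

In cycle $c=1,\dots,J$, use the blocks $(y^p,\zeta^p(\epsilon_c),N)$. The condition in assertion 3 of Lemma 4 holds for large $N$, since $N\epsilon_c\ge\log N$. By (11) and (12), each block $j$ of cycle $c$ satisfies

$$H_j(y^p,h^p)\le\frac{N\epsilon_c^2}{\sigma}\sum_{l'}\langle\zeta^{l'},y^l\rangle^{-2}.$$

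Each cycle therefore contributes at least $(\frac12-o(1))\sigma(m-k)V$, uniformly in $c$.

By assertion 2 of Lemma 4, the total number of periods is $O(J^2\gamma^JN)$, which is at most $N^{1+2\log\gamma/\log\lambda+o(1)}$. Hence

$$\beta(m,R)\ge\frac{\sigma\,(m-k)V}{\log\lambda+2\log\gamma}.$$

Let $\eta\to0$ and then $\lambda\downarrow1$. ◇

We can now show that Theorem 1 is sharp for a fixed number of stocks.

**Theorem 3.** *For each $m\ge2$ there is $n_0(m)$ such that the following hold.*

1. *For every $n\ge n_0(m)$, we have $\mathcal D(n,m,R)/\log R\to2^m-2$ as $R\to\infty$.*
2. *Relation (2) holds for all $R\ge2$ and $n\ge n_0(m)$, with constants depending only on $m$. Moreover, for $R\ge2$,*
$$\alpha(m,R)\ge\frac1{4m}\Big(\frac{\log R}{m+1}\Big)^{m-1}. \tag{13}$$
3. *Let $R_n\ge2$ and $\limsup_n(\log R_n)/n>0$. There is a market in which $z^n$ has range at most $R_n$ and $\limsup_n D_n/n>0$.*

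**Proof.** The upper estimates in assertions 1 and 2 follow from (8). We prove the lower estimates.

1\. Let $R\ge2$. Go through the nonempty proper subsets $A$ of the stocks in order of nonincreasing size. When $A$ is reached, let $n'$ be the number of periods already constructed. Append $N=4mn'+1$ periods with price relatives $1/2$ on $A$ and $1$ outside $A$. Then append one *loss period*, with price relatives $1$ on $A$ and $1/R$ outside $A$.

We claim that SCRP holds no stock of $A$ in this loss period. Let $\bar x$ maximize $\Phi_{n'}$ among the portfolios vanishing on $A$. Its optimality gives

$$\sum_{s\le n'}\frac{z_j^s}{\langle z^s,\bar x\rangle}\le n'\qquad(j\notin A).$$

No earlier subset is contained in $A$, so each of the first $n'$ vectors has a coordinate outside $A$ that is at least $1/2$. Summing over $j\notin A$ gives $\sum_{s\le n'}1/\langle z^s,\bar x\rangle\le2mn'$.

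The partial derivatives of $\Phi_{n'+N}$ at $\bar x$ are therefore at most $n'+N$ outside $A$, and at most $2mn'+N/2<n'+N$ on $A$. Their average with weights $\bar x$ equals $n'+N$. By concavity, every portfolio with positive weight on $A$ is strictly worse than $\bar x$. This proves the claim.

The total number $n_1$ of periods depends only on $m$. SCRP has return $1/R$ in each of the $2^m-2$ loss periods and at most $1$ in the others. The uniform portfolio always has return at least $1/m$. Since $D_n$ is nondecreasing,

$$\mathcal D(n,m,R)\ge(2^m-2)\log R-n_1\log m\qquad(n\ge n_1). \tag{14}$$

2\. Put $b=\lfloor\log(R/2)/m\rfloor$, so that $b+1\ge\log R/(m+1)$. Among the vectors $a\in\{0,\dots,b\}^m$, keep those with a most frequent coordinate sum. Their number $L$ satisfies

$$(b+1)^{m-1}/m\le L\le e^{mb}\le R.$$

Define

$$\zeta^a=(2e^{ma_1},e^{ma_2},\dots,e^{ma_m})\in[1,R]^m,\qquad y_i^a\propto1/\zeta_i^a,\qquad h^a=h=e_1-e_2 .$$

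Because $e^m>3$, we have $1\le|\langle\zeta^a,h\rangle|\le R$. Take $\nu=64mR^2$ and $\mu_a=\nu R^2/\langle\zeta^a,h\rangle^2\in[\nu,\nu R^2]$. Then

$$\frac{\mu_{a'}u_{aa'}^2}{\mu_au_{aa}^2}=\Big(\frac m{\sum_i e^{m(a_i'-a_i)}}\Big)^2\le m^2e^{-2m\max_i(a_i'-a_i)} .$$

For $a'\ne a$, the integer vector $a'-a$ has sum zero and maximum $j\ge1$. For a given $j$ there are at most $\binom{jm+m-1}{m-1}\le4^{jm}/4$ such vectors. The sum of the displayed ratios over $a'\ne a$ is thus at most

$$\frac{m^2}4\sum_{j\ge1}\Big(\frac4{e^2}\Big)^{jm}<1,$$

since $4/e^2<0.55$ and $m^2\,0.55^m<1.5$. Hence

$$W\ge\frac L2\ge\frac1{2m}\Big(\frac{\log R}{m+1}\Big)^{m-1},$$

and Lemma 5 gives (13).

For a finite horizon, use assertion 1 of Lemma 5 with $\lambda=4$ and $\eta=1/(2L)$. Its conditions hold because $|u_{aa}|\ge1/R$ and $y_i^a\ge1/(mR)$. Here $\gamma<2$, $\sigma\ge1/4$ and $\kappa\le6R^5$. Each cycle contributes at least $W/32$, and $c$ cycles take at most $2^{16}mR^{13}4^c$ periods.

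Apply this with $\min\{R,n^{1/52}\}$ in place of $R$. If $n$ is large enough in terms of $m$, this number is at least $2$, and at least $(\log n)/3$ cycles fit into $n$ periods. Therefore, for some $c_m>0$,

$$\mathcal D(n,m,R)\ge c_m(\log\min\{n,R\})^{m-1}\log n .$$

Averaging this with (14), and increasing $n_0(m)$ to absorb $n_1\log m$, gives (2).

3\. Use the vector $(1,\frac12,\dots,\frac12)$, except at an infinite set of special times $n$, where $z^n=(1/R_n,1,\dots,1)$. Choose the special times so that $(\log R_n)/n$ is bounded away from zero along them. Take them so sparse that, at each of them,

$$\sum_{s<n}\big(z_i^s/z_1^s-1\big)<0\qquad(i\ne1).$$

This is possible because each ordinary period contributes $-1/2$ to the sum. At a special time, $e_1$ is then the only maximizer of $\Phi_{n-1}$. Comparison with the portfolio $(1-1/n)e_1+e_2/n$ gives

$$D_n\ge r_n\ge(n-1)\log(1-1/n)+\log(R_n/n)\ge\log R_n-\log n-1 .$$

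The assertion follows. ◇

By (13) and Theorem 2, both exponents have order $(\log R)^{m-1}$ for fixed $m$ and $R\ge2$. In two other regimes, Theorem 2 has the exact leading constants.

**Theorem 4.** *The exponents have the following properties.*

1. *For all $m\ge2$ and $R>1$, we have $\alpha(m,R)\ge(m-1)/2$ and $\beta(m,R)\ge m-1$. These values are the limits of $\alpha$ and $\beta$ as $R\downarrow1$.*
2. *If $m$ and $R>1$ vary so that $m/\log(2R)\to\infty$, then*
$$\alpha(m,R)=(1+o(1))\frac{mR^2}2,\qquad\beta(m,R)=(1+o(1))\,mR^2 .$$

**Proof.** The upper estimates follow from Theorem 2 and $Q(m,R)\le R^2$. The lower estimates in assertion 1 are Lemma 6 with $k=1$, where $V=1$.

For assertion 2 we use the greedy Gilbert–Varshamov construction of a code. Fix $\theta\in(0,\frac12]$, put $q=\lceil4^{1/\theta}\rceil$, and let $s\ge1$ be an integer. A word in $\{1,\dots,q\}^s$ agrees in more than $\theta s$ positions with at most $2^sq^{s-\theta s}$ words. We can therefore choose at least $q^{\theta s}/2^s\ge2^s$ words, any two of which agree in at most $\theta s$ positions.

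Take $k=qs$ stocks, indexed by a position and a letter. Each chosen word $l$ determines $s$ of these stocks. Let $y^l$ be uniform on them, and let $\zeta^l$ equal $1$ on them and $R$ elsewhere. Then $\langle\zeta^l,y^l\rangle=1$, and $\langle\zeta^{l'},y^l\rangle\ge(1-\theta)R$ for $l'\ne l$. Consequently

$$V\ge\frac1{2^{-s}+(1-\theta)^{-2}R^{-2}} . \tag{15}$$

For $s=\lceil\log_2(R^2/\theta)\rceil$, this is at least $R^2/(\theta+(1-\theta)^{-2})$. For fixed $\theta$ we have $k=O(\log(2R))=o(m)$. Apply Lemma 6 and then let $\theta\to0$. ◇

## 4 Dependence on the number of stocks and directions for further research

The exponents grow like $R^2$ while $\log R$ is small compared with $m$, and like $(\log R)^{m-1}$ when $m$ is fixed. The following coarser estimate covers the transition.

**Corollary 1.** *For all $m\ge2$ and $R>1$,*

$$\frac m{40}\Big(1+\frac{\log R}m\Big)^{m/1200}\le\alpha(m,R)\le\beta(m,R)\le m\Big(1+\frac{\log R}m\Big)^{8m}.$$

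**Proof.** Put $\Lambda=\log R$ and $Y=1+\Lambda/m$. If $\Lambda\le m$, then $R^2\le Y^{3m}$. If $\Lambda>m$, then $12m\le Y^{3m}$ and $2e(2+\Lambda/(m-1))\le4eY\le Y^5$. In both cases $Q(m,R)\le Y^{8m}$, and Theorem 2 gives the upper estimate.

For the lower estimate, first let $\Lambda\le24m$, and put

$$s=\lfloor\min\{m/32,\ 2\log_2R\}\rfloor\ge\Lambda/768-1.$$

If $s\ge1$, use (15) with $\theta=1/2$. It gives $k=16s\le m/2$ and $V\ge2^s/5$, so $\alpha\ge m2^s/20$ by Lemma 6. For $s=0$, the same inequality follows from Theorem 4. Since $Y^m\le e^\Lambda$, the estimate follows.

If $\Lambda>24m$, put $w=\Lambda/(m+1)\ge16$. Then $w^{(m-1)/2}\ge m^2$ and $w^2\ge Y$. By (13), $\alpha\ge(m/4)\,Y^{m/8}$. ◇

The following questions remain open:

- the exact values of $\alpha(m,R)$ and $\beta(m,R)$ for fixed $m$ and $R$, even for two stocks;
- the leading coefficient of $(\log R)^{m-1}$, for which (7) and (13) differ by a factor $e^{O(m)}$;
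- the shortest horizon at which the coefficient $2^m-2$ is attained;
- equally sharp estimates for the weighted and moving-window portfolios of [4].
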